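# Convergence of Column Scaled Quasi-Newton Methods with Accurate Line Searches on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton algorithm of Hu and Storey rescales, independently, the columns of a factor of the inverse Hessian approximation. With exact line searches it terminates on strictly convex quadratics whatever the scaling factors. We prove a counterpart for strongly convex $C^2$ functions. If the absolute logarithms of the factors are bounded in mean, then exact searches give global and R-superlinear convergence. For the BFGS and the optimally conditioned versions, sufficiently accurate inexact searches give R-linear convergence. With exact searches and a Lipschitz Hessian the mean may grow like $o(\log k)$, and the R-order is at least the positive root of $\tau^n=\tau+1$. Both growth conditions are sharp. Optimal conditioning cannot replace them: with exact searches, an optimally conditioned version can converge to a non-stationary point of a strongly convex $C^3$ function of eight variables.

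**Keywords.** Unconstrained optimization, quasi-Newton updates, column scaling, optimal conditioning, global and superlinear convergence.

**AMS subject classifications:** 65K05, 90C53.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x),\qquad n\ge3,$$

and with methods that search from $x$ along $-Hg$, where $g=\nabla f(x)$ and $H=ZZ^T$ is positive definite. Let $x^+$ be the new point, and write

$$\delta=x^+-x,\quad \gamma=g^+-g,\quad b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\quad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma}.$$

Take an orthogonal $\Omega$ for which $\Omega^TZ^T\gamma$ vanishes after its first element and $\Omega^TZ^{-1}\delta$ after its second, and let $\bar z_i$ be the columns of $Z\Omega$. Hu and Storey (1991) studied the updates

$$H^+=\frac{\delta\delta^T}{\delta^T\gamma}+\zeta\,\bar z_2\bar z_2^T+\sum_{i=3}^n\xi_i\,\bar z_i\bar z_i^T,\qquad \zeta=\xi_2\bigl(1+\phi(bh-1)\bigr), \tag{1.1}$$

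with $\zeta$ and all $\xi_i$ positive. Equal factors $\xi_2=\dots=\xi_n$ give the self-scaling Broyden family, in which $\phi=1$ corresponds to BFGS and $\phi=0$ to DFP. They proved that a symmetric positive definite $H^+$ with $H^+\gamma=\delta$ minimizes the condition number of $Z^{-1}H^+Z^{-T}$ exactly when it has the form (1.1) with

$$\zeta=h,\qquad \xi_-\le\xi_i\le\xi_+\ \ (i\ge3),\qquad \xi_\pm=h\Bigl(1\pm\sqrt{1-1/(bh)}\Bigr). \tag{1.2}$$

Such updates are called optimally conditioned. They also showed that, when $\Omega$ is formed from Givens rotations as in Powell (1987), exact searches give quadratic termination for arbitrary positive factors. Their analysis does not say which factors are safe on other functions, or whether (1.2) makes them safe.

For unscaled updates, global convergence on strongly convex functions goes back to Powell (1971) and Dixon (1972) for exact searches. For Wolfe searches it is due to Powell (1976) and Byrd, Nocedal and Yuan (1987), with DFP excluded. Liu et al. (2026) have shown that DFP can indeed fail. Explicit global rates for BFGS are given by Rodomanov (2024) and Jin and Mokhtari (2025). For scaled updates, the results known to us concern particular rules. Nocedal and Yuan (1993) treat BFGS with the common factor $1/b$, and Al-Baali (1998) treats a restricted class of common factors that do not shrink $H$. Lalee and Nocedal (1993) and Siegel (1994) treat specially designed column scalings.

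Here we impose no rule on the factors and restrict only their size,

$$S_k=\sum_{j=1}^k\sum_{i=2}^n\bigl|\log\xi_i^{(j)}\bigr|. \tag{1.3}$$

The matrices may then degenerate exponentially and need not approximate the inverse Hessian. We establish nevertheless that, in the Givens implementation with exact searches, $S_k=O(k)$ gives global and R-superlinear convergence on every strongly convex $C^2$ function. If the Hessian is Lipschitz, $S_k=o(k\log k)$ is enough. For the BFGS and optimally conditioned versions with $S_k=O(k)$, we also obtain R-linear convergence with inexact searches whose tolerance does not depend on $f$. These results are proved in Section 3.

Section 4 shows that both growth conditions are sharp and that the tolerance has to depend on the factors. Section 5 shows that (1.2) does not ensure convergence, and that the Givens choice of $\Omega$ cannot be replaced by an arbitrary one.

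## 2. Preliminary Results

We first recall the algorithm of Hu and Storey (1991, Section 5). The iteration index is omitted where possible. The signs of the columns $z_i$ of $Z$ have no effect and are ignored.

**Algorithm**

*step 1* Choose $x$ and a nonsingular $Z$ with $z_i^Tg=0$ for $i\ge2$.

*step 2* If $g=0$, stop. Otherwise search along $-z_1z_1^Tg$ to find $x^+$.

*step 3* Form $Z\Omega$, where $\Omega=\Omega_{n-1,n}\cdots\Omega_{1,2}$ is the product of the Givens rotations that annihilate elements $n,n-1,\dots,2$ of $Z^T\gamma$ in turn. A rotation acting on two zeros is the identity.

*step 4* Form $\bigl(\delta/\sqrt{\delta^T\gamma},\ \sqrt\zeta\,\bar z_2,\ \sqrt{\xi_3}\,\bar z_3,\dots,\sqrt{\xi_n}\,\bar z_n\bigr)$. Rotate its first two columns so that the second is orthogonal to $g^+$. Call the result $Z^+$ and return to step 2.

We assume that $f\in C^2(R^n)$, that $\nabla^2f\ge\mu I$ with $\mu>0$, and that the Algorithm does not stop. The minimizer is $x^*$. We also assume that, for some constant $c_0>0$, the searches satisfy

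$$f(x_{k+1})\le f(x_k)+c_0\,g_k^T\delta_k,\qquad |\sigma_k|<1,\quad\text{where }\ \sigma_k=\frac{g_{k+1}^T\delta_k}{g_k^T\delta_k}. \tag{2.1}$$

Strong Wolfe searches satisfy (2.1). So do exact searches, for which $\sigma_k=0$, because the Hessian is bounded on the initial level set.

Let $G_k=\int_0^1\nabla^2f(x_k+t\delta_k)\,dt$, so that $\gamma_k=G_k\delta_k$. Let $\nu_k$ be the least number with

$$e^{-\nu_k}G_k\le G_{k+1}\le e^{\nu_k}G_k .$$

By (2.1), $f(x_k)-f(x_{k+1})\ge c_0\mu\|\delta_k\|^2/2$. The Hessian is uniformly continuous on the level set, so

$$\sum_k\|\delta_k\|^2<\infty,\qquad \nu_k\to0. \tag{2.2}$$

To describe one iteration, put

$$D=\delta^T\gamma,\quad u=\delta/\sqrt D,\quad y=\gamma/\sqrt D,\quad s=Z^Ty,\quad N=-g^Tu,$$

$$\rho_i=(s_i^2+\dots+s_n^2)^{1/2},\quad a=\rho_2^2,\quad \theta=\zeta/(bh).$$

Let $w$ be the second column of $Z\Omega_{n-1,n}\cdots\Omega_{2,3}$, signed so that $w^Ty=\sqrt a$. Let $p=w-\sqrt a\,u$, so that $p^Ty=0$.

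**Lemma 2.1**

(a) We have $z_1=u/\sqrt h$, $b=a+1/h$ and $\sqrt a\,w=\sum_{i\ge2}s_iz_i$.

(b) For $i\ge3$, the vector $\bar z_i$ lies in the span of $z_{i-1},\dots,z_n$ and is orthogonal to $g$ and $y$. Also

$$\sum_{i\ge2}z_iz_i^T=ww^T+\sum_{i\ge3}\bar z_i\bar z_i^T.$$

Whenever the denominators are nonzero,

$$\bar z_{i+1}=\frac1{\rho_{i+1}}\Bigl(\rho_iz_i-\frac{s_i}{\rho_i}\sum_{j\ge i}s_jz_j\Bigr)\ \ (2\le i<n),\qquad \bar z_n=\frac{s_nz_{n-1}-s_{n-1}z_n}{\rho_{n-1}}. \tag{2.3}$$

(c) With $(\cos\alpha,\sin\alpha)=(\sqrt{\theta a},\sigma)/\sqrt{\theta a+\sigma^2}$,

$$z_1^+=\sqrt\theta\,p\cos\alpha-u\sin\alpha,\qquad z_2^+=u\cos\alpha+\sqrt\theta\,p\sin\alpha, \tag{2.4}$$

$$g^{+T}H^+g^+=(\theta a+\sigma^2)N^2=h(\theta a+\sigma^2)\,g^THg,\qquad \det H^+=\theta h\,\xi_3\cdots\xi_n\det H. \tag{2.5}$$

**Proof**

The step is parallel to $z_1$ and $u^TH^{-1}u=h$. Hence $z_1=u/\sqrt h$, $s_1^2=1/h$ and $g^THg=N^2/h$.

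The rotation $\Omega_{i,i+1}$ acts on $z_i$ and on a column $w_{i+1}$ with $\rho_{i+1}w_{i+1}=\sum_{j>i}s_jz_j$. If $\rho_i>0$ it replaces them by

$$w_i=(s_iz_i+\rho_{i+1}w_{i+1})/\rho_i,\qquad \bar z_{i+1}=(\rho_{i+1}z_i-s_iw_{i+1})/\rho_i.$$

This gives (a) and (b), and for $i=1$ it gives $\sqrt\zeta\,\bar z_2=\sqrt\theta\,p$.

The products of $g^+$ with the columns formed in step 4 are $-\sigma N,\ \sqrt{\theta a}\,N,\ 0,\dots,0$. This proves (2.4) and the first part of (2.5). The determinant follows on comparing the columns $u,\sqrt\theta\,p$ with $z_1,w$. $\square$

For inexact searches we shall require

$$1/(1+b)\le\phi\le1. \tag{2.6}$$

The lower end is the update of Hoshino (1972), and the upper end is BFGS. Equivalently,

$$\theta_0\le\frac\theta{\xi_2}\le1,\qquad\text{where}\quad \theta_0=\frac{1+1/h}{1+b}\ge\frac1{1+a}. \tag{2.7}$$

**Note 2.1** If the searches are exact, then $z_1^+=\sqrt\theta\,p$ and $z_2^+=u$, and

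$$\frac{D_{k+1}}{D_k}=\frac{a}{p^TG_{k+1}p},\qquad \frac1{h_{k+1}}=\theta\,p^TG_{k+1}p. \tag{2.8}$$

Thus $\zeta$ affects only the length of the first column, and the iterates do not depend on it. In this case we may take $\phi=\xi_2=1$, whatever values were actually used.

**Note 2.2** An optimally conditioned update satisfies (2.6) with $\phi=1/(1+b)$ and $\xi_2=(1+1/b)/(1+1/h)$. By (1.2) we have $1/(2b)\le\xi_3\le2h$, so $|\log\xi_2|\le\log3+|\log\xi_3|$. For these updates too, it is enough to bound the factors with $i\ge3$.

Define

$$\chi_k=\max\bigl\{\sqrt{a_k/b_k},\ |\sigma_k|\bigr\}\in(0,1),\qquad L_k=(1+b_k)(1+h_k)\,e^{\nu_k+S_k-S_{k-1}}.$$

Since $bh\ge1$, we have $L_k\ge4$. Under (2.6), each of $b_k,h_k,\theta_k,\xi_i^{(k)}$ lies in $[1/L_k,L_k]$.

The next lemma bounds $\log L_k$ in mean and expresses the progress of the Algorithm by the numbers $\chi_k$. The function $\Psi$ in its proof is, up to normalization, the logarithm of the potential of Dunagan and Harvey (2007). Vladu (2023) used that potential with a slowly varying Hessian. From now until the end of Section 3, $C$ denotes constants that depend only on $n$.

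**Lemma 2.2**

Let (2.6) hold. There is a number $W_0$, depending on $f$ and the starting data, such that with $W_k=W_0+k+S_k+\nu_1+\dots+\nu_k$,

$$\sum_{j\le k}\log L_j\le CW_k,\qquad \Bigl|\log\|g_{k+1}\|-\sum_{j\le k}\log\chi_j\Bigr|\le CW_k. \tag{2.9}$$

**Proof**

If the columns of a matrix $Y$ are multiplied by numbers $\sqrt{d_i}$, then $\det(I+YY^T)$ is multiplied by at most $\prod\max\{1,d_i\}$. This follows by expanding in the principal minors of $Y^TY$, and we use it twice.

Consider iteration $k$ in coordinates with $G_k=I$. Then $y=u$, $\|u\|=1$ and $p\perp u$. Put

$$A=\sum_{i\ge2}z_iz_i^T,\qquad \bar A=\sum_{i\ge3}\bar z_i\bar z_i^T,\qquad P=p^T(I+\bar A)^{-1}p,\qquad \Delta=\det(I+\bar A).$$

Since $\bar Au=0$, Lemma 2.1 gives $\det(I+A)=\Delta(1+a+P)$ and

$$\det(I+\bar A+z_2^+z_2^{+T})=\Delta\,(1+\cos^2\alpha+\theta P\sin^2\alpha).$$

Because $\sigma^2\le1$ and $\theta\le\xi_2$,

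$$\theta\sin^2\alpha\le\frac{\theta}{\theta a+1}\le\frac{\max\{1,\xi_2\}}{1+a}.$$

Therefore

$$\det(I+A^+)\le\frac{2e^{S_k-S_{k-1}}}{1+a}\,\det(I+A).$$

In general coordinates the left side is $\det(I+G_kA^+)$, and replacing $G_k$ by $G_{k+1}$ multiplies it by at most $e^{n\nu_k}$. All these determinants are at least 1, so

$$\sum_{j\le k}\log(1+a_j)\le CW_k. \tag{2.10}$$

Next let

$$\Psi(H,G)=2\log\det(I+GH)-\log\det(GH)=\sum_i\log(\lambda_i+2+1/\lambda_i),$$

where the $\lambda_i$ are the eigenvalues of $GH$. Return to coordinates with $G_k=I$. Then $H=uu^T/h+ww^T+\bar A$, whence

$$\det(I+H)=\Delta\bigl[(1+1/h)(1+a+P)-a/h\bigr]=\Delta(1+b)(1+\theta_0P).$$

For $\hat H=uu^T+\theta_0pp^T+\bar A$ we have $\det(I+\hat H)=2\Delta(1+\theta_0P)$ and $\det\hat H=\theta_0h\det H$. Thus

$$\Psi(\hat H,I)=\Psi(H,I)+\log4-\log\bigl[(1+b)(1+h)\bigr].$$

The matrix $H^+$ is obtained from $\hat H$ by column scalings with $d_i=\theta/\theta_0,\xi_3,\dots,\xi_n$. These raise $\Psi$ by at most $\sum|\log d_i|$, which by (2.7) is at most $\log(1+a)+S_k-S_{k-1}$. Replacing $G_k$ by $G_{k+1}$ moves each $\log\lambda_i$ by at most $\nu_k$, and so raises $\Psi$ by at most $n\nu_k$. Summing and using (2.10),

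$$\Psi(H_{k+1},G_{k+1})+\sum_{j\le k}\log\bigl[(1+b_j)(1+h_j)\bigr]\le CW_k. \tag{2.11}$$

This proves the first part of (2.9).

The factor $h(\theta a+\sigma^2)$ in (2.5) lies between $L^{-C}\chi^2$ and $L^C\chi^2$. Hence $\log g_{k+1}^TH_{k+1}g_{k+1}$ differs from $2\sum_{j\le k}\log\chi_j$ by at most $CW_k$. By (2.11), the eigenvalues of $G_{k+1}H_{k+1}$ lie in $[e^{-CW_k},e^{CW_k}]$. The bounds on $G_{k+1}$ can be absorbed in $W_0$, and the second part follows. $\square$

## 3. Convergence for Arbitrary Scaling Factors

The proof of quadratic termination by Hu and Storey (1991, Theorem 5.1), which follows Powell (1987), rests on the fact that the rotations shift the past steps along the columns of $Z$. We now make this quantitative. The estimate must involve only the numbers $L_j$, since the condition number of $H$ may be exponentially large.

**Lemma 3.1**

Let (2.6) hold. For any $k$, put

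$$\Lambda=L_k\cdots L_{k+n},\qquad \bar\sigma_k=\max_{k\le j<k+n}|\sigma_j|,\qquad \bar\nu_k=\nu_k+\dots+\nu_{k+n-1}.$$

Then

$$\chi_k\chi_{k+1}\cdots\chi_{k+n-1}\le\Lambda^C(\bar\sigma_k+\chi_k\bar\nu_k). \tag{3.1}$$

**Proof**

Renumber so that $k=1$, drop the subscripts of $\bar\sigma$ and $\bar\nu$, and use coordinates with $G_1=I$. Write $X\lesssim Y$ for $X\le\Lambda^CY$. Since $\Lambda\ge4$, this notation absorbs factors that depend on $n$.

For $i,j\le n+1$ we have $\|G_j^{\pm1}\|\lesssim1$ and $\|G_j-I\|\lesssim\bar\nu$. Hence

$$\|u_j\|,\ \|y_j\|\lesssim1,\qquad |u_i^Ty_j-u_j^Ty_i|\lesssim\bar\nu. \tag{3.2}$$

Put

$$\varepsilon_l=\frac{\bar\sigma+\chi_1\bar\nu}{\chi_1\cdots\chi_{l-1}},\qquad 2\le l\le n+1.$$

These numbers are nondecreasing and at least $\bar\nu$. Also $\bar\sigma/\chi_l\le\varepsilon_{l+1}$ for $1\le l\le n$.

We must show that $1\lesssim\varepsilon_{n+1}$. Suppose instead that $\varepsilon_{n+1}\le\Lambda^{-C'}$, where $C'$ is sufficiently large in terms of $n$. Then $|\sigma_l|<\chi_l$, so $\chi_l=\sqrt{a_l/b_l}$. It follows that

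$$\chi_l\lesssim\sqrt{a_l},\qquad |\sin\alpha_l|\lesssim\varepsilon_{l+1},\qquad \cos\alpha_l\ge\tfrac12\qquad(1\le l\le n). \tag{3.3}$$

We prove by induction on $l\le n+1$ that, at iteration $l$,

$$|u_l^Ty_j|\lesssim\varepsilon_l\qquad(1\le j<l), \tag{3.4}$$

$$\|z_i-\beta_iu_{l+1-i}\|\lesssim\varepsilon_l\ \text{ for some }|\beta_i|\lesssim1\qquad(2\le i\le\min\{l,n\}), \tag{3.5}$$

$$z_i^Ty_j=0\qquad(1\le j<l<i\le n). \tag{3.6}$$

There is nothing to prove for $l=1$. Assume the three statements for some $l\le n$.

For $2\le i\le l$, relations (3.2), (3.4) and (3.5) give $\|z_i\|\lesssim1$ and $|s_i|=|z_i^Ty_l|\lesssim\varepsilon_l$. By (3.3),

$$|s_i|/\sqrt a\lesssim\varepsilon_{l+1}\qquad(2\le i\le l). \tag{3.7}$$

We have no bound on the remaining columns, but (3.6) removes them exactly. For $j<l$,

$$|w^Ty_j|=\Bigl|\sum_{i=2}^l\frac{s_i}{\sqrt a}\,z_i^Ty_j\Bigr|\lesssim\varepsilon_{l+1}.$$

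With (3.4) and $p^Ty_l=0$, this gives $|p^Ty_j|\lesssim\varepsilon_{l+1}$ for all $j\le l$. Since $u_{l+1}=\pm\sqrt{h_{l+1}}\,z_1^+$, formulae (2.4) and (3.3) give (3.4) for $l+1$.

The same relation shows that $\|z_1^+\|\lesssim1$. By (2.4) and (3.3), $\|p\|\lesssim1$. Consequently $\|w\|\lesssim1$ and $\|z_2^+-u_l\|\lesssim\varepsilon_{l+1}$.

Now let $2\le i\le\min\{l,n-1\}$. By (3.7), both $\rho_i/\sqrt a$ and $\rho_{i+1}/\sqrt a$ differ from 1 by $\lesssim\varepsilon_{l+1}$. Moreover

$$\Bigl\|\frac1{\sqrt a}\sum_{j\ge i}s_jz_j\Bigr\|=\Bigl\|w-\sum_{2\le j<i}\frac{s_j}{\sqrt a}z_j\Bigr\|\lesssim1.$$

Hence (2.3) gives $\|\bar z_{i+1}-z_i\|\lesssim\varepsilon_{l+1}$. Multiplying by $\sqrt{\xi_{i+1}}$ completes (3.5) for $l+1$. Statement (3.6) for $l+1$ follows from Lemma 2.1(b).

By (3.2) and (3.4), the matrix $(u_i^Ty_j)$ of order $n+1$ has unit diagonal and off-diagonal elements of modulus $\lesssim\varepsilon_{n+1}$. For large $C'$ it is therefore nonsingular. But its rank is at most $n$, a contradiction. $\square$

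We can now prove the main result.

**Theorem 3.1**

Let the Algorithm be applied, from any starting data, to a strongly convex $f\in C^2(R^n)$, and suppose that it does not stop.

(i) Let (2.1) and (2.6) hold, let $S=\limsup S_k/k$ be finite, and put $\sigma^*=\limsup|\sigma_k|$. Then, with $C$ depending only on $n$,

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{C(1+S)}\,(\sigma^*)^{1/n}. \tag{3.8}$$

In particular $x_k\to x^*$ R-linearly if $\sigma^*<e^{-nC(1+S)}$, and R-superlinearly if $\sigma_k\to0$.

(ii) Let the searches be exact, let $\nabla^2f$ be Lipschitz on the initial level set, and let $S_k=o(k\log k)$. Then $x_k\to x^*$ with R-order at least the positive root $\tau_n$ of $\tau^n=\tau+1$. That is,

$$\liminf_{k\to\infty}\bigl(-\log\|x_k-x^*\|\bigr)^{1/k}\ge\tau_n .$$

**Proof**

By Note 2.1 we may assume (2.6) in both parts. Apply (3.1) at the indices $1,n+1,2n+1,\dots$, and use $\chi_j\le1$ for any indices left over. Each $L_j$ occurs at most twice, so Lemma 2.2 gives

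$$\log\|g_{k+1}\|\le CW_{k+1}+\sum_{j=0}^{J-1}\log(\bar\sigma_{jn+1}+\bar\nu_{jn+1}),\qquad J=\lfloor k/n\rfloor. \tag{3.9}$$

In part (i), (2.2) gives $\bar\nu_k\to0$ and $\limsup W_k/k=1+S$. Since $\mu\|x_k-x^*\|\le\|g_k\|$, (3.8) follows.

In part (ii) we have $W_k=o(k\log k)$ and $\nu_k=O(\|\delta_k\|+\|\delta_{k+1}\|)$. By (2.2), $\sum\bar\nu_k^2<\infty$. By the inequality between the arithmetic and geometric means, the sum in (3.9) is at most $-\frac12J\log J+O(J)$. Hence $\ell_k=-\log\|g_k\|$ satisfies

$$\ell_k\ge\frac{k\log k}{3n}\qquad\text{for all large }k. \tag{3.10}$$

For $j\ge k$ we have $\mu\|\delta_j\|^2/2\le f(x_k)-f(x^*)\le\|g_k\|^2/(2\mu)$. Thus $\bar\nu_k=O(\|g_k\|)$.

Now cancel $\chi_k$ in (3.1) and use both parts of (2.9). This gives

$$\ell_{k+n}\ge\ell_{k+1}+\ell_k-O(W_{k+n})=\ell_{k+1}+(1-o(1))\,\ell_k,$$

where the last step uses (3.10). By induction, for each $\tau\in(1,\tau_n)$ the ratio $\ell_k/\tau^k$ is eventually bounded below by a positive constant. $\square$

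**Corollary 3.1**

Let $f\in C^2(R^n)$ be strongly convex. Let the factors $\xi_i^{(k)}$, $i\ge3$, be chosen in any way from a fixed interval $[1/M,M]$, and suppose that the Algorithm does not stop.

(a) With exact searches and any $\zeta_k>0$, the iterates converge to $x^*$ R-superlinearly.

(b) Suppose that each update either has the BFGS value $\zeta=bh$ or is optimally conditioned. There is a tolerance $\sigma_0>0$, depending only on $n$ and $M$, such that searches satisfying (2.1) and $|\sigma_k|\le\sigma_0$ give R-linear convergence to $x^*$.

**Proof**

Combine Theorem 3.1(i) with Notes 2.1 and 2.2. $\square$

**Note 3.1** We have $\tau_n>2^{1/n}$, which is the order implied by $n$-step quadratic convergence. For unscaled methods, $n$-step estimates of this kind are classical (see Powell, 1983), and we claim no novelty for the order in that case.

## 4. Sharpness of the Conditions

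Most of our examples are built by running the Algorithm before $f$ is defined. At iteration $k$ we choose a symmetric positive definite $G_k$, set $\gamma_k=G_k\delta_k$, and take the step length for which $\delta_k^Tg_{k+1}=0$. Lemma 2.1 and (2.8) remain valid.

The function is then supplied by a familiar interpolation with bump functions. Compactly supported perturbations of a quadratic are used for a similar purpose by Liu, Li and Wen (2026).

**Lemma 4.1**

Let $r\ge2$ be an integer, and let $G$ be symmetric with $\|G-I\|\le1/4$. Suppose that a run as above starts with $\|g\|=1$ and has $\sum(\|\delta_k\|+\|\gamma_k\|)<1$. Suppose that the balls with centres $x_k$ and radii $\|\delta_k\|/8$ are disjoint. Put

$$d_k=\sum_{l\ge k}(G\delta_l-\gamma_l),\qquad t_k=\|d_k\|/\|\delta_k\|^{r-1}.$$

If $t_k\to0$ and $\sup t_k$ is sufficiently small, there is $f\in C^r(R^n)$ with $\frac12I\le\nabla^2f\le2I$ on which exact searches produce this run. The iterates converge to a non-stationary point.

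**Proof**

The limits $x_\infty$ and $g_\infty\ne0$ exist. Let $Q$ be a quadratic with Hessian $G$ and gradient $g_\infty$ at $x_\infty$. Then $g_k=\nabla Q(x_k)+d_k$. Take a smooth function $B$, supported in the unit ball and equal to 1 near the origin, and put

$$f(x)=Q(x)+\sum_kB\Bigl(\frac{8(x-x_k)}{\|\delta_k\|}\Bigr)\,d_k^T(x-x_k).$$

The terms have disjoint supports and $C^r$ norms $O(t_k)$. So the series converges in $C^r$, and its Hessian is small. Finally $\nabla f(x_k)=g_k$, and the searches are exact because $f$ is convex and $\delta_k^Tg_{k+1}=0$. $\square$

The balls are certainly disjoint if $\|\delta_{k+1}\|\le\|\delta_k\|/10$ for all $k$.

We next describe runs that can be followed exactly. Let $n=m+1$ with $m\ge2$. Call iteration $k$ *cyclic* if there is a $G_{k-1}$-orthonormal basis $u_k,u_{k-1},\dots,u_{k-m+1},v$ with $u_k^Tg<0$, such that $z_i$ is a multiple of $u_{k+1-i}$ for $i\le m$, and

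$$z_m=\sqrt\pi\,u_{k-m+1},\qquad z_n=\sqrt\psi\,(u_k+\vartheta v).$$

Here $\pi$ and $\psi$ are positive scalars. At such an iteration we choose $\eta$ with $0<|\eta|\le1/2$ and set, in the coordinates of this basis,

$$G_k=I+\eta\,(u_{k-m+1}u_k^T+u_ku_{k-m+1}^T). \tag{4.1}$$

Then $u_k$ is the normalized step. Since $z_i^Tg=0$ for $i\ge2$, we have $\vartheta^2=D_k/(g^TG_{k-1}^{-1}g-D_k)$.

**Lemma 4.2**

At a cyclic iteration with the choice (4.1), we have $a=\pi\eta^2+\psi$ and

$$\sqrt a\,p=\pi\eta\,(u_{k-m+1}-\eta u_k)+\psi\vartheta v,\qquad \frac{D_{k+1}}{D_k}=\frac{a^2}{\pi^2\eta^2(1-\eta^2)+\psi^2\vartheta^2}. \tag{4.2}$$

Also $\bar z_{i+1}=z_i$ for $2\le i<m$. If $D_{k+1}<g_{k+1}^TG_k^{-1}g_{k+1}$, the next iteration is cyclic, and

$$\psi_{k+1}=\xi_n\,\frac{\pi\psi}{a}\cdot\frac{1-\eta^2+\eta^2\vartheta^2}{1+\vartheta_{k+1}^2}. \tag{4.3}$$

**Proof**

We have $y=u_k+\eta u_{k-m+1}$. So $s_i=0$ for $2\le i<m$, while $s_m=\sqrt\pi\,\eta$ and $s_n=\sqrt\psi$. Lemma 2.1 gives $a$, $p$, the shift of the columns, and

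$$\sqrt a\,\bar z_n=\sqrt{\pi\psi}\,(u_{k-m+1}-\eta u_k-\eta\vartheta v).$$

With respect to $G_k$, the vectors $u_k,\dots,u_{k-m+2}$ are orthonormal. Their orthogonal complement has the orthogonal basis $u_{k-m+1}-\eta u_k$, $v$, with squared lengths $1-\eta^2$ and $1$. This plane contains $p$ and $\bar z_n$. The stated inequality ensures that $\bar z_n$, which satisfies $\bar z_n^Tg_{k+1}=0$, has a nonzero component along $p$. So the next iteration is cyclic.

The rule (4.1) gives $p^TG_{k+1}p=p^TG_kp$, so the ratio in (4.2) follows from (2.8). Computing $\bar z_n^TG_k\bar z_n$ gives (4.3). $\square$

Cyclic runs will start with the previous $G$ equal to $I$ and with $\|g\|=1$. The sums $\sum|\eta_k|$ and $\sum\sqrt{D_k}$ will be small. Then every $G_k$, and the limit $G$, is close to $I$, and $\|g_k\|$ is close to 1. Hence $\vartheta_k=O(\sqrt{D_k})$, the inequality in Lemma 4.2 holds, and the last fraction in (4.3) is close to 1.

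We write $X\asymp Y$ when $X/Y$ lies between positive constants that are independent of $k$ and of the small parameters.

**Theorem 4.1**

Let $n=3$. In each of the following cases there are starting data from which the Algorithm converges to a non-stationary point.

(i) The searches are exact, $\xi_3^{(k)}$ is any prescribed positive sequence tending to zero, and $f$ is a suitable $C^2$ function with $\frac12I\le\nabla^2f\le2I$.

(ii) The searches are exact, $r\ge3$ is any integer, $f$ is a suitable $C^r$ function with the same bounds, and the factors are suitably chosen with $S_k=O(k\log k)$.

(iii) $f(x)=\frac12\|x\|^2$, every $\sigma_k$ equals a prescribed $\sigma\in(0,\frac12)$, $\phi=1$ and $\xi_2=\xi_3=\sigma^2/2$.

**Proof**

(i) Fix a small $\epsilon>0$. Choose a nonincreasing sequence $\eta_k\in(0,\epsilon]$ tending to zero, with $\eta_{2j-1}=\eta_{2j}$, such that $4\xi_3^{(k)}\le\eta_{k+1}^2$ for all $k\ge K$, for some $K$.

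Take orthonormal $u_0,u_1$ and a unit vector $g_1$ with $g_1^Tu_0=0$ and $g_1^Tu_1=-\epsilon$. Let $z_1=u_1$ and $z_2=y_0=u_0$. Let $z_3$ be a very short nonzero vector orthogonal to $g_1$ and $u_0$. Set

$$G_k=I\ \ (k\text{ even}),\qquad G_k=I+\eta_k(u_{k-1}u_k^T+u_ku_{k-1}^T)\ \ (k\text{ odd}).$$

We always have $u_k^Ty_{k-1}=0$. For odd $k$, therefore, $u_{k-1}$ and $u_k$ are orthonormal, and the definition is not circular.

We show by induction that $\|z_3\|\le\eta_k$ at iteration $k$, and that $D_{k+1}/D_k=O(\eta_k^2)$. By the earlier bounds, the vectors $u_j$, $j\le k$, are within $O(\epsilon)$ of unit vectors in the plane $g_1^\perp$. Consecutive ones are orthogonal to within $O(\epsilon)$. Hence $|u_{k-2}^Tu_k|=1+O(\epsilon)$ for $k\ge2$.

Now $s_2=u_{k-1}^T(G_k-G_{k-1})u_k$. This equals $\eta_k$ for odd $k$, and $-\eta_ku_{k-2}^Tu_k$ for even $k$. So $|s_2|\asymp\eta_k$ and $a\asymp\eta_k^2$. Since $p^Ty_{k-1}=s_2/\sqrt a$, the length of $p$ is bounded below, and (2.8) gives $D_{k+1}/D_k=O(\eta_k^2)$.

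By (2.3), $\|\bar z_3\|\le2$, and also $\|\bar z_3\|=O(\|z_3\|/\eta_k)$. The first bound gives $\|z_3^+\|\le\eta_{k+1}$ for $k\ge K$. The second gives it for $k<K$, provided the initial $z_3$ is short enough. This completes the induction. Lemma 4.1 applies with $r=2$, $G=I$ and $t_k=O(\eta_k)$.

(ii) Use a cyclic run with $m=2$, $\pi=1$ and $\phi=\xi_2=1$. Number the iterations from a large $k_0$, and take $\eta_k=-k^{-2r}$. We arrange that $D_k=k^{-4}$.

As $\psi$ goes from $|\eta|/4$ to $4|\eta|$, the ratio in (4.2) goes from about $1/16$ to about $16$. So some $\psi_k\asymp|\eta_k|$ gives the required $D_{k+1}$. This value is obtained by the choice of the initial $z_3$ when $k=k_0$, and by the choice of $\xi_3^{(k-1)}$ afterwards. Since $a_k\asymp\psi_k$, (4.3) gives $\xi_3^{(k)}\asymp k^{-2r}$. Thus $S_k=O(k\log k)$.

The next step is a negative multiple of $p$, so (4.2) gives $u_{k+1}=u_{k-1}+O(k^{-2})$. The steps therefore alternate between two almost fixed orthogonal directions. Each advances by at least $\|\delta_k\|/2$ along their bisector, and consecutive lengths are almost equal. So the balls in Lemma 4.1 are disjoint. Finally $\|G-G_l\|=O(l^{1-2r})$, whence $\|d_k\|=O(k^{-2r})$ and $t_k=O(k^{-2})$. Lemma 4.1 applies.

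(iii) Here $G_k=I$ and $\theta=\sigma^2/2$. Let $T=\|z_2\|^2+\|z_3\|^2$, so that $a\le T$. Since $p\perp u$ and $\|p\|\le\|w\|$, Lemma 2.1 gives $T^+\le1+\theta T$. If $T\le2$ initially, then $T\le2$ and $\theta a\le\sigma^2$ throughout.

By (2.4), $\|z_1^+\|\ge\sin\alpha$. Hence, by (2.5),

$$N^+=\frac{|z_1^{+T}g^+|}{\|z_1^+\|}\le\frac{\theta a+\sigma^2}{\sigma}\,N\le2\sigma N.$$

Since $\|\delta\|=(1-\sigma)N$, the path has length at most $N_1/(1-2\sigma)$. This is less than $\|x_1\|$ if the first direction is almost orthogonal to $x_1$. $\square$

In (i), $S_k/k$ may tend to infinity as slowly as we please. So the condition $S_k=O(k)$ cannot be relaxed to any faster growth rate for $C^2$ functions. By (ii), $o(k\log k)$ cannot be replaced by $O(k\log k)$ in Theorem 3.1(ii). By (iii), the tolerance in Theorem 3.1(i) must decrease exponentially with $S$.

## 5. Failure of Optimally Conditioned Updates

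It remains to ask whether (1.2) can take the place of a bound on $S_k$. The interval $[\xi_-,\xi_+]$ always contains the two factors $h$ and $1/b$ of Oren and Luenberger (1974). Using $1/b$ for every column gives the globally convergent method studied by Nocedal and Yuan (1993). We show that a periodic mixture of the two factors can fail.

**Theorem 5.1**

For every integer $r\ge2$ there are a dimension $n$, a function $f\in C^r(R^n)$ with $\frac12I\le\nabla^2f\le2I$, and a run of the Algorithm with exact searches, such that every update is optimally conditioned and the iterates converge to a non-stationary point. One may take $n=5$ for $r=2$, and $n=8$ for $r=3$.

**Proof**

Choose $m\ge4$ and $\tau>1$ with

$$\tau^m<m-2,\qquad \tau^{m-1}(\tau-1)>r-2. \tag{5.1}$$

For $r=2$ we may take $m=4$. For $r=3$ we may take $m=7$ and $\tau=1.257$. In general $\tau=(m-3)^{1/m}$ serves for large $m$, since then $\tau^{m-1}(\tau-1)\sim\log m$.

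Use a cyclic run with $n=m+1$, numbered from $k=0$. For a large $E$, put $E_k=E\tau^k$ and $\eta_k=e^{-E_k}$. Take $\zeta=h$ and $\xi_n=1/b$. For $3\le i\le m$ take

$$\xi_i^{(l)}=1/b_l\ \text{ if } m\text{ divides }l+1-i,\qquad \xi_i^{(l)}=h_l\ \text{ otherwise}.$$

Every update then satisfies (1.2). Define

$$\omega_k=\pi_k\eta_k^2h_k,\qquad \lambda_k=\psi_k/(\pi_k\eta_k^2).$$

Start with $\sqrt{D_0}=e^{-E/(\tau-1)}$ and $z_i=u_{1-i}$ for $i<m$, so that $h_0=1$. Choose $\pi_0$ and $\psi_0$ so that $\omega_0=e^{-ME}$ and $\lambda_0=1$. Here $M$ is a large constant depending only on $m$ and $\tau$.

The columns shift by one place per iteration. So, for $k\ge1$,

$$\pi_k=\prod_{l=k-m+2}^{k-1}h_l\ \ \text{ if } m\nmid k,\qquad \pi_k=\prod_{l=k-m+2}^{k-1}\frac1{b_l}\ \ \text{ if } m\mid k, \tag{5.2}$$

where factors with $l<0$ are omitted.

Whenever $\lambda_k\le1$ we have $a_k\asymp\pi_k\eta_k^2$. Since $\theta=1/b$, (2.8) gives $h_{k+1}=(b_k/a_k)D_{k+1}/D_k$. With $b=a+1/h$, (4.2) and (4.3), we obtain

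$$b_kh_k\asymp1+\omega_k,\qquad \frac{D_{k+1}}{D_k}\asymp\eta_k^2,\qquad h_{k+1}\asymp\eta_k^2\Bigl(1+\frac1{\omega_k}\Bigr),\qquad \lambda_{k+1}\asymp\frac{\lambda_k}{\omega_{k+1}}. \tag{5.3}$$

We prove by induction that, at each multiple $q$ of $m$:

- $R=-\log\omega_q\ge ME_q$;
- $\lambda_l\le1$ for all $l\le q$;
- $\log h_l=O(E_l)$ for $\max\{0,q-m+3\}\le l\le q$.

The implied constants do not depend on $M$, $E$ or $q$. The statements hold for $q=0$.

Assume them for $q$. By (5.3), $\log h_{q+1}=R+O(E_q)$. For $q<k<q+m$, (5.2) shows that $\omega_k$ contains the factor $h_{q+1}$ exactly once. Successively for these $k$, therefore,

$$\log\omega_k=R+O(E_q)>0,\qquad \log\lambda_k\le-(k-q)R+O(E_q)<0,\qquad h_{k+1}\asymp\eta_k^2.$$

Hence $\log b_l=R+O(E_q)$ for $q+2\le l\le q+m-1$. By (5.2) and (5.3),

$$-\log\omega_{q+m}=(m-2)R+O(E_q),$$

$$\log\lambda_{q+m}\le-(m-1)R+(m-2)R+O(E_q)<0.$$

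Since $\tau^m<m-2$, the first quantity is at least $ME_{q+m}$ when $M$ is large. This completes the induction.

It follows from (5.3) that $\|\delta_{k+1}\|/\|\delta_k\|\asymp\eta_k$ and

$$\log\|\delta_k\|=-\frac{E_k}{\tau-1}+O(k+1).$$

The change (4.1) annihilates $u_{k-1},\dots,u_{k-m+2}$. Hence $\gamma_l=G_{l+m-2}\delta_l$, and so $\|d_k\|=O(\eta_{k+m-1}\|\delta_k\|)$. Consequently

$$\log t_k\le-E_k\Bigl(\tau^{m-1}-\frac{r-2}{\tau-1}\Bigr)+O(k+1).$$

By (5.1), $t_k\to0$, and $\sup t_k$ is small when $E$ is large. Lemma 4.1 completes the proof. $\square$

By Corollary 3.1, the logarithms of the factors in this example must be unbounded. If $\Omega$ is allowed to be any of the matrices admitted in (1.1), failure is possible with bounded factors, even on a quadratic.

**Theorem 5.2**

Let $f(x)=\frac12\|x\|^2$ on $R^4$. There is a sequence of optimally conditioned updates (1.1), with $\frac13\le\xi_3,\xi_4\le3$ and a general $\Omega$, for which exact searches converge to a nonzero point.

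**Proof**

Let $\rho\in(0,1)$ and $\epsilon_k=\epsilon\rho^k$, with $\epsilon>0$ small. Let $v_0,v_1,v_2,x_3$ be orthonormal. For $k\ge1$ define $x_k$ and $v_{k+2}$ by

$$x_{k+1}=x_k-\epsilon_kv_k,\qquad v_{k+2}=\kappa_kv_{k-1}+\frac{\epsilon_{k+2}\,x_{k+2}}{\|x_{k+2}\|^2},\qquad \kappa_k=\Bigl(1-\frac{\epsilon_{k+2}^2}{\|x_{k+2}\|^2}\Bigr)^{1/2}.$$

By induction, $v_{k-1},v_k,v_{k+1}$ are orthonormal and orthogonal to $x_{k+2}$. Also $\|x_k\|^2\ge1-\epsilon^2/(1-\rho^2)$, so the limit of $x_k$ is nonzero.

Let $\beta>0$ solve $\rho^2\beta^2(1+\beta^2)=1$, and put

$$q_k=v_{k+1}-\frac{\epsilon_{k+1}\,x_{k+2}}{\|x_{k+2}\|^2},\qquad Z_k=\bigl(\beta v_k,\ v_k-v_{k+1}/\rho,\ q_k,\ v_{k-1}\bigr).$$

The last three columns are orthogonal to $x_k$, so an exact search leads from $x_k$ to $x_{k+1}$. Since $Z_k^Tv_k=(\beta,1,0,0)^T$, we have

$$h=\beta^{-2},\qquad b=1+\beta^2,\qquad \sqrt h\,\bar z_2=\frac{v_{k+1}}{\rho\sqrt b}=\beta v_{k+1}.$$

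The pair $(\bar z_3,\bar z_4)$ may be any orthogonal transform of $(q_k,v_{k-1})$.

The vector $q_{k+1}$ lies in the plane of $v_{k-1}$ and $x_{k+2}$. It is orthogonal to $x_{k+2}$, and $q_{k+1}^Tv_{k+2}=1$. Hence $q_{k+1}=v_{k-1}/\kappa_k$, and the two middle columns of $Z_{k+1}$ are

$$(q_k,\ v_{k-1})\,T_k,\qquad T_k=\begin{pmatrix}1&0\\-\kappa_k/\rho&1/\kappa_k\end{pmatrix}.$$

So $Z_{k+1}Z_{k+1}^T$ has the form (1.1), with $\zeta=h$ and with $\xi_3,\xi_4$ the eigenvalues of $T_kT_k^T$.

At $\rho=\kappa_k=1$ these eigenvalues are $(3\pm\sqrt5)/2$, about $0.382$ and $2.618$. There $b=h=(1+\sqrt5)/2$, and $\xi_\pm=h\pm\sqrt h$ are about $0.346$ and $2.890$. Both required inclusions are strict. They therefore hold for all $k$ if we first take $\rho$ close to 1 and then $\epsilon$ small. $\square$

Hu and Storey inferred from their experiments that the factors should be kept near one, in addition to being optimally conditioned. For exact searches on strongly convex $C^2$ functions, the results above separate these two requirements. In the Givens implementation, clipping the factors to any fixed interval $[1/M,M]$ ensures global and R-superlinear convergence, whatever rule proposed them. Optimal conditioning alone does not ensure convergence.

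The tolerance supplied by Theorem 3.1(i) is small, and the theorem says nothing about loose searches such as $|\sigma_k|\le0.9$. Nor have we found the largest exponent $\beta$ for which all factors between $k^{-\beta}$ and $k^\beta$ are safe when the Hessian is Lipschitz.
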